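# A Tail Formula for the Worst-Case Risk of the Conditional Mean and Mode in Parametric Frontier Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Horrace, Jung and Yang (2022) show that the normal-exponential conditional mode, suitably tuned, has risk within a factor of about $2\log n$ of an ideal risk. We determine how far this extends to other frontier models, taking the frontier and the noise scale as known. Fix an inefficiency density $g$ with mean $\mu$, a mild condition at zero and a regular tail no lighter than exponential, and choose its scale optimally. Under normal noise, the factor of the conditional expectation is asymptotic to $\max\{2\log n,\ cH(\mu\sqrt n)\}$, where $H(w)=-\log\{wg(w)\}$ and $c$ is explicit. Parallel formulas hold for the conditional mode when $g$ is unimodal with a positive mode, and for Laplace noise when $-\log g$ has growth index below one. Estimating the scale can at most halve these factors asymptotically. Among log-concave densities, only the exponential has an asymptotically minimax conditional mode under normal noise, and none does under Laplace noise. A Pareto density has one in both cases.

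Keywords: Stochastic Frontier Model, Efficiency Estimation, Oracle Inequality, Lower Bounds, Laplace Distribution, Regular Variation.

## 1 Introduction

Consider the cross-sectional stochastic frontier model of Aigner et al. (1977),

$$y_i=X_i'\beta+\varepsilon_i,\qquad \varepsilon_i=v_i-u_i,\qquad i=1,\dots,n, \tag{1}$$

with noise $v_i$ and inefficiency $u_i\ge0$. Given a parametric distribution for $u_i$, the two estimators of Jondrow et al. (1982) are the conditional expectation $\hat u^e$ and the conditional mode $\hat u^m$ of $u_i$ given $\varepsilon_i$.

Horrace, Jung and Yang (2022, hereafter HJY) argue for the mode on grounds of robustness. Their Theorem 2 bounds the risk of the normal-exponential mode by about $2\log n$ times an ideal risk, plus a remainder, whatever the true inefficiencies are. They tabulate the mode for six other models, four of them with Laplace noise, but give no risk bound for these. Their risk comparison with the conditional expectation is by simulation. This leaves open whether the robustness comes from the mode, from the exponential distribution, or from the combination.

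Related work concerns sparse normal means. The factor $2\log n$ is due to Donoho and Johnstone (1994), and Donoho et al. (1992) treat nonnegative means. Antoniadis and Fan (2001) cover concave penalties, and Averkamp and Houdré (2003) cover thresholding under non-normal noise. For rescaled symmetric priors, van der Pas et al. (2014, 2016) and Ghosh and Chakrabarti (2017) give sufficient conditions for optimality. Castillo et al. (2015) and Bhattacharya et al. (2016) show that certain light-tailed priors have suboptimal posteriors.

The closest papers are Song (2020) and Han (2026). Song shows that the order of a polynomial tail enters the constant in upper bounds for posterior contraction. Han determines which scales make the posterior mean first-order minimax for a class of polynomial-tailed priors. Like Song, we locate a threshold by comparing the posterior near zero with the posterior away from zero. We know of no earlier matching upper and lower bounds for the posterior mean or mode across polynomial, lognormal, Weibull and exponential tails. The quantity that governs our bounds is also absent for symmetric priors, whose center is zero.

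We obtain three results. First, under regularity conditions, the best factor available in a given model is determined by the inefficiency density at a single point: $\sqrt n$ times its mean for $\hat u^e$, and $\sqrt n$ times its mode, when positive, for $\hat u^m$. The normal-exponential conditional expectation has factor $\sqrt n$. The normal-gamma conditional mode with shape $\alpha>1$ has factor $(\alpha-1)\sqrt n$, so HJY's theorem fails for every such shape, however close to one.

Second, no method of estimating the scale reduces these factors by more than one half asymptotically.

Third, we settle the remaining log-concave cases. Each of HJY's four Laplace-noise modes has factor at least $n$, when ties are resolved toward the smallest value. The minimax factor under Laplace noise is asymptotic to $(\log n)^2$, and we give a closed-form conditional mode that attains it.

Section 2 defines the risk criterion. Section 3 gives the tail formula and treats estimated scales. Section 4 covers log-concave and log-convex densities, and Section 5 concludes. The Appendix contains the proofs.

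## 2 Estimators and the Risk Criterion

As in HJY's Theorem 2, the composed errors are observed, the noise scale $\sigma_v$ is known, and $u_1,\dots,u_n$ are arbitrary nonnegative numbers. Set $\sigma_v=1$. The $v_i$ are independent with density

$$f(v)\propto e^{-\rho(v)},\qquad \rho(v)=|v|^p/p,$$

where $p=2$ (normal noise) or $p=1$ (Laplace noise). Write $x_i=-\varepsilon_i$. Since $f$ is symmetric, we may take $x_i=u_i+v_i$.

A working model consists of a density $g$ on $[0,\infty)$, fixed as $n$ grows, and a scale $\tau>0$, which plays the role of $\sigma_u$. Put $g_\tau(u)=g(u/\tau)/\tau$. The working conditional density of $u$ is proportional to $g_\tau(u)f(x-u)$. Let $\delta^e_\tau(x)$ be its mean and $\delta^m_\tau(x)$ its smallest maximizer. Applying these rules to each $x_i$ gives the estimators $\hat{\boldsymbol u}^e_\tau$ and $\hat{\boldsymbol u}^m_\tau$. A convention for ties is needed because some of the Laplace-noise modes in HJY are intervals.

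The *factor* of an estimator is the ratio in HJY's equation (9), restricted to nonnegative parameters:

$$F_n(\hat{\boldsymbol u})=\sup_{\boldsymbol u\in[0,\infty)^n}\frac{E\sum_i(\hat u_i-u_i)^2}{1+\sum_i\min(u_i^2,1)}. \tag{2}$$

The best factors available in the model $g$ are

$$F_n^e(g)=\inf_{\tau>0}F_n(\hat{\boldsymbol u}^e_\tau),\qquad F_n^m(g)=\inf_{\tau>0}F_n(\hat{\boldsymbol u}^m_\tau).$$

Let $L_n=(p\log n)^{2/p}$, which is $2\log n$ for normal noise and $(\log n)^2$ for Laplace noise. A standard argument, recalled in the Appendix, gives

$$\inf_{\hat{\boldsymbol u}}F_n(\hat{\boldsymbol u})\ge(1-o(1))L_n. \tag{3}$$

Theorem 3 shows that this is attained. We therefore call an estimator *asymptotically minimax* if its factor is $\sim L_n$, where $\sim$ means that the ratio tends to one.

## 3 The Tail Formula

### 3.1 Optimally Chosen Scale

Let $G$ be the distribution function of $g$, and let $h=-\log g$.

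**Assumption 1** *The density $g$ is positive and continuous on $(0,\infty)$, and $\liminf_{w\downarrow0}G(2w)/G(w)>1$.*

**Assumption 2** *The function $h$ is continuously differentiable for large $w$. As $w\to\infty$, $h'$ is asymptotically equivalent to a positive nonincreasing function that is regularly varying with index $b-1$, where $0\le b\le1$ and $b<p$. Moreover, $wh'(w)\to1+\gamma$ for some $\gamma\in(1,\infty]$.*

Regular variation with index $r$ means that the ratio of the values at $tw$ and $w$ tends to $t^r$ for every $t>0$. Gamma tails have $b=1$, heavy Weibull tails have $0<b<1$, and lognormal and polynomial tails have $b=0$. A finite $\gamma$ is the index of a polynomial tail.

Assumption 2 makes the mean $\mu$ of $g$ finite. We say that $g$ has *positive mode* $\nu$ if it is nondecreasing up to $\nu>0$, nonincreasing afterwards, and maximized only at $\nu$. Define

$$H^e(w)=-\log\{wg(w)\},\qquad H^m(w)=-\log g(w),$$

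$$B_n^e=\left[c\,H^e(\mu\sqrt n)\right]^{2/p},\qquad B_n^m=\left[c\,H^m(\nu\sqrt n)\right]^{2/p}.$$

Here $c=1$ for Laplace noise. For normal noise,

$$c=\frac{(2-b)^{2-b}}{(2-2b)^{1-b}}, \tag{4}$$

which is $2$ at $b=0$ and is read as $1$ at $b=1$.

**Theorem 1** *Let Assumptions 1 and 2 hold.*

*(1) $F_n^e(g)\sim\max\{L_n,B_n^e\}$.*

*(2) If $g$ has positive mode $\nu$, then $F_n^m(g)\sim\max\{L_n,B_n^m\}$.*

Within this class, the optimally tuned conditional expectation is asymptotically minimax if and only if $\gamma\le2$. The conditional mode of a density with positive mode never is.

The formula balances two errors. Let $T$ be $\mu$ or $\nu$. When $\tau$ is small, each efficient firm receives an estimate near $\tau T$, at a total cost of about $n\tau^2T^2$. An inefficient firm is overlooked until its shortfall reaches a threshold $\lambda$, at a cost of up to $\lambda^2$. The two costs are equal when $\lambda/\tau=T\sqrt n$. The threshold is the point where the likelihood overcomes the tail of $g_\tau$, which turns out to mean $\lambda^p\approx cH(\lambda/\tau)$. The exponential mode escapes the first cost because its $T$ is zero.

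### 3.2 Estimated Scale

In practice the scale is fitted, for instance by maximum likelihood or corrected least squares. The next bounds hold for every fitting method.

**Theorem 2** *Let $\hat\tau>0$ be any measurable function of the data.*

*(1) In either case of Theorem 1, with $B_n$ the corresponding sequence,*

$$F_n(\hat{\boldsymbol u}_{\hat\tau})\ge(1-o(1))\max\{L_n,B_n/2\}.$$

*If $b=0$, the bound holds with $B_n$ in place of $B_n/2$.*

*(2) Suppose only that Assumption 1 holds and that $g$ has a finite moment of order $q>2$. Then*

$$F_n(\hat{\boldsymbol u}^e_{\hat\tau})\ge(1-o(1))(q/2)^{2/p}L_n.$$

Part (2) needs no regularity of the tail. Under Assumption 1, a conditional expectation can be asymptotically minimax only if every moment of $g$ above the second is infinite. If all moments are finite, its factor is not even $O(L_n)$.

## 4 Log-Concave and Log-Convex Inefficiency

Every inefficiency density in HJY's Table 1 is log-concave. For such a density, taken upper semicontinuous, let $s_0$ be the right derivative of $h$ at zero and $s_1$ the limiting slope of $h$ at infinity. Set $s_0=-\infty$ if $g(0)=0$, and $s_1=\infty$ if the support is bounded. Then $s_0\le s_1$, with equality only for exponential densities.

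**Theorem 3**

*(1) Let $g$ be log-concave and the noise normal. If $s_1=\infty$, then $F_n^m(g)=F_n^e(g)=\infty$. Otherwise,*

$$\frac{F_n^m(g)}{2\log n}\to\begin{cases}(s_1/s_0)^2,&s_0>0,\\ \infty,&s_0\le0.\end{cases}$$

*(2) Let $g$ be log-concave and the noise Laplace. Then $F_n^m(g)\ge n$ and $F_n^e(g)\ge n/4$ for every $n$. Both are infinite if $s_1=\infty$.*

*(3) Let $g$ be positive, continuous and log-convex on $[0,\infty)$. Then $F_n^m(g)\sim L_n$, unless $g$ is exponential and the noise is Laplace.*

By part (1), asymptotic minimaxity of the mode characterizes the exponential among log-concave densities. Part (3) supplies the positive examples. For normal noise it is a one-sided version of known results on concave penalties (Antoniadis and Fan, 2001).

For Laplace noise, take the Pareto density $g(w)=\gamma(1+w)^{-1-\gamma}$. The log conditional density is convex on $[0,x]$ and decreasing beyond $x$. Hence

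$$\delta^m_\tau(x)=\begin{cases}x,&x>0\text{ and }x>(1+\gamma)\log(1+x/\tau),\\0,&\text{otherwise.}\end{cases} \tag{5}$$

With a suitable $\tau$, this rule is asymptotically minimax. It also retains the exact zeros that HJY use to select efficient firms.

**Table 1: Best Asymptotic Factors**

| Inefficiency | Mode, normal noise | Mean, normal noise | Mode, Laplace noise | Mean, Laplace noise |
|---|---|---|---|---|
| Half normal, truncated normal, uniform | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| Exponential | $2\log n$ | $\sqrt n$ | $\ge n$ | $\ge n/4$ |
| Gamma, shape $\alpha>1$ | $(\alpha-1)\sqrt n$ | $\alpha\sqrt n$ | $\ge n$ | $\ge n/4$ |
| Truncated Laplace, $g\propto e^{-\lvert w-\nu\rvert}$, $\nu>0$ | $\nu\sqrt n$ | $\mu\sqrt n$ | $\ge n$ | $\ge n/4$ |
| Weibull, $1-G=e^{-w^b}$, $b<1$ | $\infty$ | $c\mu^bn^{b/2}$ | $\infty$ | $\mu^{2b}n^b$ |
| Lognormal, log-variance $s^2$ | $\frac{(\log n)^2}{4s^2}$ | $\frac{(\log n)^2}{4s^2}$ | $\frac{(\log n)^4}{64s^4}$ | $\frac{(\log n)^4}{64s^4}$ |
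| Pareto, $\gamma>1$ | $2\log n$ | $\max(2,\gamma)\log n$ | $(\log n)^2$ | $\max(1,\frac\gamma2)^2(\log n)^2$ |
| Log-logistic, shape $\gamma>1$ | $(1+\gamma)\log n$ | $\max(2,\gamma)\log n$ | $(\frac{1+\gamma}2)^2(\log n)^2$ | $\max(1,\frac\gamma2)^2(\log n)^2$ |

The Weibull density is unbounded at zero, so its conditional mode is identically zero. All other entries follow from Theorems 1 and 3. The last row shows that the mode can be strictly worse than the mean when both factors are finite.

## 5 Conclusions

The worst-case advantage that HJY observe in the normal-exponential model is large: $2\log n$ for the mode against $\sqrt n$ for the mean. It depends on the inefficiency density and on the noise as well as on the choice of the mode. Moving to a gamma shape above one, to a lighter tail, or to Laplace noise destroys the mode's optimality. The Pareto conditional mode is asymptotically minimax under both noise distributions.

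Our results hold the frontier, the noise scale and the shape of $g$ fixed. For an estimated scale and $b>0$, they determine the best factor only up to a multiple of two.

## Appendix

### Preliminary Facts

The triple $(\delta_\tau,T,H)$ stands for $(\delta^e_\tau,\mu,H^e)$ or $(\delta^m_\tau,\nu,H^m)$. The letter $\kappa$ denotes positive constants that do not depend on $n$. Put

$$\ell_x(u)=e^{\rho(x)-\rho(x-u)},\qquad D(x)=\int\ell_x(u)g_\tau(u)\,du.$$

The conditional density is $\ell_xg_\tau/D(x)$, and the mode maximizes the *objective* $g(u/\tau)\ell_x(u)$.

**(a)** By convexity of $\rho$, the ratio $\ell_{x'}(u)/\ell_x(u)$ is nondecreasing in $u$ when $x'>x$. Hence both rules are nondecreasing in $x$. Also, $\ell_x(u)$ is nondecreasing in $x$, so $D(x)\ge D(0)$ for $x\ge0$. By bounded convergence, $D(x)\to1$ as $\tau\to0$ for fixed $x$.

**(b)** For $x>0$ we have $\ell_x(u)\le\min\{e^{\rho(x)},\exp(x^{p-1}u)\}$, and $\ell_x(u)\ge1$ if $u\le x$.

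**(c)** If $a\ge x$ and $g_\tau$ is nonincreasing on $[a,\infty)$, then $\delta^m_\tau(x)\le a$ and $\delta^e_\tau(x)\le a+1$. Indeed, on $[a,\infty)$ the conditional density is $f(u-a)$ times a nonincreasing function, and $E|v|\le1$. Under Assumption 2, taking $a=\max(x,1)$ gives $\delta_\tau(x)\le x_++2$ for all $x$ once $\tau$ is small.

**(d)** For a fixed rule $\delta$, let $r(u)=E\{\delta(u+v)-u\}^2$. Taking all $u_i$ equal in (2) shows that its factor is at least $nr(0)$ and at least $\frac n{n+1}\sup_ur(u)$.

**(e)** Under Assumption 2, $H$ is eventually increasing and tends to infinity. Karamata's theorem and the uniform convergence theorem (Bingham et al., 1987, Chapter 1) give $H(tw)/H(w)\to t^b$ uniformly for $t$ in compact subsets of $(0,\infty)$, and $H(w)=w^{b+o(1)}$. If $\gamma<\infty$, then $b=0$, $c=p$, $H^m(w)\sim(1+\gamma)\log w$ and $H^e(w)\sim\gamma\log w$. If $\gamma=\infty$, then $h(w)/\log w\to\infty$ and all moments of $g$ are finite.

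**(f)** The constant $c$ satisfies

$$c=\inf_{0<t\le1}\frac{t^b}{\rho(1)-\rho(1-t)}.$$

The infimum is at $t=1$ when $p=1$. When $p=2$ it is at $t=(2-2b)/(2-b)$, understood as a limit if $b=1$. The resulting inequality $\rho(1)-\rho(1-t)\le t^b/c$ also holds for $t>1$, because $\rho(1)\le1/c$. By homogeneity,

$$\rho(x)-\rho(x-u)\le x^{p-b}u^b/c\qquad(x,u>0). \tag{6}$$

### Proof of (3)

This is the two-point prior argument of Donoho et al. (1992). Fix $\eta\in(0,1)$ and let $\theta=(1-\eta)\sqrt{L_n}$. Let the $u_i$ be independent, equal to $\theta$ with probability $\pi_n=(\log n)/n$ and to zero otherwise. An estimator with factor $F$ has Bayes risk at most $F(1+\log n)$.

At $x=\theta+v$, the posterior odds $O$ of $\theta$ against zero are at most $\pi_ne^{\rho(\theta+v)}/(1-\pi_n)$. This tends to zero for each $v$. The minimal Bayes risk is therefore at least

$$n\pi_n\theta^2E(1+O)^{-2}\sim\theta^2\log n.$$

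Thus $F\ge(1-o(1))\theta^2$, and $\eta$ is arbitrary. ∎

### Four Lemmas

Define $\xi>1$ by $\rho(\xi-1)=\log n+3\log\log n$. Then $\xi^2\sim L_n$, $e^{\rho(\xi)}=n^{1+o(1)}$ and $\xi^{p-1}=o(\log n)$.

**Lemma 1** *Let $A\ge2$ and suppose $(x-A)_+\le\delta(x)\le x_++2$ for all $x$. Put*

$$S=\sup_{0\le u\le1}E\left[\delta(u+v)^2\,\mathbf 1\{u+v\le\xi\}\right].$$

*For large $n$, the factor of $\delta$ is at most $\max\{(A+2)^2,\ nS+1\}$.*

*Proof.* We have $|\delta(u+v)-u|\le A+|v|$ and $Ev^2\le2$, so $r(u)\le(A+2)^2$ for all $u$. For $u\le1$, use $(\delta-u)^2\le u^2+\delta^2$ and

$$E\left[(v+3)^2\mathbf 1\{v>\xi-1\}\right]=O\left(\xi^2e^{-\rho(\xi-1)}\right)=o(1/n).$$

This gives $r(u)\le u^2+S+1/n\le(nS+1)(u^2+1/n)$. Sum over firms, using the first bound when $u_i>1$ and the second otherwise. ∎

Lemmas 2–4 assume the hypotheses of the relevant part of Theorem 1. For the mean, Lemma 2 uses only Assumption 1 and $\mu<\infty$.

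**Lemma 2** *Let $\tau_*\to0$, and fix $\eta\in(0,1)$ and an integer $k\ge0$. With probability tending to one,*

$$\sum_{i>k}\delta_\tau(v_i)^2\ge(1-\eta)^3\,n\tau_*^2T^2\quad\text{for all }\tau\ge\tau_*.$$

*Proof.* Choose $K>0$ with $P(v\ge-K)>1-\eta$. We first show that, for some $\tau_0>0$,

$$\delta_\tau(-K)\ge(1-\eta)\tau T\qquad(\tau\le\tau_0). \tag{7}$$

For the mean, $\delta_\tau(-K)/\tau=\int w\ell_{-K}(\tau w)g(w)\,dw/D(-K)$, so (7) follows from Fatou's lemma and (a). For the mode, the objective is at most $g((1-\eta)\nu)<g(\nu)$ on $u\le(1-\eta)\tau\nu$, while its value at $u=\tau\nu$ tends to $g(\nu)$.

Next we show that

$$\delta_\tau(1)\ge\kappa\qquad(\tau\ge\tau_0). \tag{8}$$

For the mode, the objective at $x=1$ is strictly increasing up to $\min(\tau\nu,1)$. For the mean, the conditional odds of $(1,2]$ against $[0,1]$ at $x=0$ are at least $e^{-2}\{G(2/\tau)/G(1/\tau)-1\}$. Assumption 1 bounds this away from zero on $\tau\ge\tau_0$, so $\delta_\tau(1)\ge\delta_\tau(0)\ge\kappa$.

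By (7), (8) and monotonicity, for every $\tau\ge\tau_*$ the sum is at least the smaller of

$$(1-\eta)^2\tau_*^2T^2\,\#\{i>k:v_i\ge-K\}\quad\text{and}\quad\kappa^2\,\#\{i>k:v_i\ge1\}.$$

The law of large numbers completes the proof. ∎

**Lemma 3** *Let $\lambda\to\infty$ and $\tau_*\to0$, with $cH(\lambda/\tau_*)\ge(1-o(1))\lambda^p$. Fix $\eta\in(0,1/4)$. For large $n$,*

$$\delta_\tau((1-\eta)\lambda)\le2\eta\lambda\quad\text{for all }\tau\le\tau_*.$$

*Proof.* Let $x=(1-\eta)\lambda$ and $\Psi(u)=\rho(x)-\rho(x-u)-H(u/\tau)$. For $u=t\lambda$ with $t\in[\eta,2]$, (6) and (e) give, uniformly in $t$ and $\tau\le\tau_*$,

$$\Psi(u)\le\frac{t^b\lambda^p}{c}\left\{(1-\eta)^{p-b}-1+o(1)\right\}\le-\kappa\lambda^p.$$

For $u>2\lambda$, we have $H(u/\tau)\ge0$ and $\rho(u-x)-\rho(x)\ge u-2x\ge\eta u$. Hence $\Psi(u)\le-\kappa u$ for all $u\ge\eta\lambda$.

For the mode, the objective is $e^{\Psi(u)}$. It tends to zero uniformly on $u\ge\eta\lambda$, and it is at least $g(\nu)$ at $u=\tau\nu$. So $\delta_\tau(x)\le\eta\lambda$.

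For the mean, $ug_\tau(u)\ell_x(u)=e^{\Psi(u)}$. Thus

$$\delta_\tau(x)\le\eta\lambda+D(0)^{-1}\int_{\eta\lambda}^\infty e^{-\kappa u}du=\eta\lambda+o(1).\qquad∎$$

**Lemma 4** *Let $\lambda\to\infty$ and $\tau\to0$, with $cH(\lambda/\tau)\le(1+o(1))\lambda^p$. Fix $a>1$. For large $n$, $\delta_\tau(x)\ge x-a\lambda-3$ for all $x$.*

*Proof.* By (f) and $b<p$, we can fix $t\in(0,1]$ with $t^b/\{\rho(1)-\rho(1-t)\}<a^{p-b}c$. Put $d=ta\lambda$. We compare the conditional density at $u$ and at $u+d$.

If $x-u\ge a\lambda$, convexity gives $f(x-u-d)/f(x-u)\ge e^J$, where

$$J=\rho(a\lambda)-\rho(a\lambda-d)=a^p\lambda^p\{\rho(1)-\rho(1-t)\}.$$

Since $h'$ is asymptotically equivalent to a nonincreasing function, uniformly in $u\ge1$,

$$\log\frac{g_\tau(u)}{g_\tau(u+d)}\le(1+o(1))\left\{h\left(\frac{1+d}\tau\right)-h\left(\frac1\tau\right)\right\}.$$

For the mode and $u<1$, the left side is at most $h((1+d)/\tau)-h(\nu)$. For the mean we will instead use

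$$-\log g_\tau(d+2)=H^e((d+2)/\tau)+\log(d+2).$$

For either rule, the relevant bounds are all at most some $Q=(1+o(1))H((d+2)/\tau)+O(\log\lambda)$. By (e), $Q\le\{(ta)^b/c+o(1)\}\lambda^p$. The choice of $t$ therefore gives

$$\omega:=e^{Q-J}\le e^{-\kappa\lambda^p}.$$

For the mode, no $u\le x-a\lambda$ can be a maximizer, because the objective is larger at $u+d$.

For the mean, let $\Pi$ be the conditional distribution and take $a\lambda+2\le y\le x$. The comparison above gives

$$\Pi([1,x-y])\le\omega\,\Pi([1+d,x-y+d]),$$

where both intervals are empty if $x-y<1$. Before normalization, $[0,1]$ has mass at most $f(x-1)$, and $[d+1,d+2]$ has mass at least $g_\tau(d+2)f(x-1-d)$. So $\Pi([0,1])\le\omega\,\Pi([d+1,d+2])$. With $Y=x-u$, these two inequalities imply

$$\Pi(Y\ge y)\le2\omega\,\Pi(Y\ge y-d-2).$$

This is trivially true for $y>x$ as well. Integrating over $y\ge a\lambda+2$, the finite quantity $M=E_\Pi(Y-a\lambda-2)_+$ satisfies $M\le2\omega(d+2+M)$. Hence $M\le1$ for large $n$, uniformly in $x$, and $x-\delta_\tau(x)=E_\Pi Y\le a\lambda+3$. ∎

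### Proof of Theorem 1

Put $\lambda=\sqrt{B_n}$ and $\tau_*=\lambda/(T\sqrt n)$, so that $cH(\lambda/\tau_*)=\lambda^p$. By (e) and $b<p$, we have $\lambda\to\infty$ and $\tau_*\le n^{-\kappa}$ for large $n$.

**Lower bound.** Fix $\eta\in(0,1/4)$. For $\tau\ge\tau_*$, Lemma 2 with $\boldsymbol u=0$ gives a factor of at least $(1-o(1))(1-\eta)^3\lambda^2$.

For $\tau<\tau_*$, consider a firm with $u=(1-2\eta)\lambda$. By Lemma 3 and monotonicity, its estimate is at most $2\eta\lambda$ whenever $v\le\eta\lambda$. By (d), the factor is at least $(1-o(1))(1-4\eta)^2\lambda^2$.

Both bounds are uniform in $\tau$. Let $\eta\downarrow0$ and combine with (3).

**Upper bound, Case I: the mode, or the mean with $\gamma=\infty$.** Take $\tau=\tau_*$. By (c), Lemma 4 and Lemma 1, it suffices to show that

$$\delta_\tau(\xi)\le(1+o(1))\tau T, \tag{9}$$

since then $nS\le(1+o(1))\lambda^2$ by monotonicity.

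Let $w_n=1/(\tau\log n)$, so that $w_n\ge n^\kappa$. By (b), $\ell_\xi(\tau w)\le1+o(1)$ uniformly for $w\le w_n$, and $\ell_\xi(\tau w)\le n^{1+o(1)}$ for all $w$. For the mean,

$$D(0)\,\frac{\delta_\tau(\xi)}\tau\le(1+o(1))\mu+n^{1+o(1)}\int_{w_n}^\infty wg(w)\,dw.$$

The last term tends to zero because all moments are finite. This proves (9) for the mean.

For the mode, write $u=\tau w$ and fix $\eta>0$. The objective is at least $g(\nu)$ at $w=\nu$. It is at most $(1+o(1))g((1+\eta)\nu)$ on $[(1+\eta)\nu,w_n]$, and at most $n^{1+o(1)}g(w_n)$ beyond $w_n$. If $\gamma=\infty$, this last bound tends to zero by (e). If $\gamma<\infty$, then $w_n=n^{1/2+o(1)}$ and the bound is $n^{1-(1+\gamma)/2+o(1)}\to0$. Thus $\delta_\tau(\xi)\le(1+\eta)\tau\nu$ for large $n$, which proves (9).

**Upper bound, Case II: the mean with $\gamma<\infty$.** Fix $1<q<\min(\gamma,2)$ and $\eta>0$. Now take

$$\tau=n^{-(1+\eta)/q},\qquad\lambda^p=p\gamma\log(1/\tau).$$

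Lemma 4 applies by (e). We show that $nS\to0$.

For $x\le0$, $\delta_\tau(x)\le\delta_\tau(0)\le\tau\mu/D(0)$, and $\tau^2=o(1/n)$. For $0<x\le\xi$, (c) and Jensen's inequality give

$$\delta_\tau(x)^2\le\frac{(\xi+2)^{2-q}}{D(0)}\int z^q\ell_x(z)g_\tau(z)\,dz.$$

For such $x$ and $0\le u\le1$, (b) gives $f(x-u)\le n^{o(1)}f(x)$. Since $\int f(x)\ell_x(z)\,dx=1$,

$$S\le o(1/n)+n^{o(1)}\tau^q\int w^qg(w)\,dw=o(1/n).$$

Lemma 1 now bounds the factor by $(1+o(1))\lambda^2$. Letting $q\uparrow\min(\gamma,2)$ and $\eta\downarrow0$ gives

$$F_n^e(g)\le(1+o(1))\left[p\max(1,\gamma/2)\log n\right]^{2/p}\sim\max\{L_n,B_n^e\}.\qquad∎$$

### Proof of Theorem 2

**Part (1).** Let $k=1$, or let $k$ be any fixed positive integer if $b=0$. Put $\lambda=\sqrt{B_n}$ and $\tau_*=\lambda\sqrt{k/n}/T$. In both cases $cH(\lambda/\tau_*)\sim\lambda^p$, so Lemma 3 applies.

Fix $\eta\in(0,1/4)$. Give the first $k$ firms inefficiency $(1-2\eta)\lambda$ and the others zero. With probability tending to one, the event in Lemma 2 holds and $v_i\le\eta\lambda$ for all $i\le k$. On this event there are two possibilities.

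- If $\hat\tau\ge\tau_*$, the efficient firms contribute a loss of at least $(1-\eta)^3k\lambda^2$.
- If $\hat\tau<\tau_*$, the first $k$ firms contribute at least $(1-4\eta)^2k\lambda^2$.

The denominator in (2) is $1+k$. Since $\eta$ is arbitrary, the factor is at least $(1-o(1))kB_n/(k+1)$. Let $k\to\infty$ when $b=0$, and combine with (3).

**Part (2).** Take $\lambda^p=(pq/2)\log n$, any fixed $k$, and $\tau_*=\lambda\sqrt{k/n}/\mu$. At $x=(1-\eta)\lambda$, for large $n$ and all $\tau\le\tau_*$,

$$\delta^e_\tau(x)\le\eta\lambda+\frac{e^{\rho(x)}\tau^q}{D(0)}\int w^qg(w)\,dw\le\eta\lambda+n^{(q/2)\{(1-\eta)^p-1\}+o(1)}\le2\eta\lambda.$$

This replaces Lemma 3. The argument of part (1), with $k\to\infty$, gives the lower bound $(1-o(1))\lambda^2$. ∎

### Proof of Theorem 3

**Part (1).** For normal noise and any $s$, the conditional density is proportional to $\{g_\tau(u)e^{su}\}f(x-s-u)$. If $0<s<s_1/\tau$, the expression in braces is nonincreasing beyond some $u_s$. The argument of (c) gives

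$$\delta^m_\tau(x)\le\max(x-s,u_s),\qquad\delta^e_\tau(x)\le\max(x-s,u_s)+1.$$

Let the true inefficiency tend to infinity and apply (d). If $s_1=\infty$, both factors are infinite. Otherwise,

$$F_n(\hat{\boldsymbol u}^m_\tau)\ge\frac n{n+1}(s_1/\tau)^2. \tag{10}$$

Now fix $s>\max(s_0,0)$. There is $w_0>0$ with $g(w_0)>0$ such that $g(w)e^{sw}$ is nondecreasing on $[0,w_0]$. Hence $\delta^m_\tau(x)\ge\min(\tau w_0,\ x-s/\tau)$, and (d) gives

$$F_n(\hat{\boldsymbol u}^m_\tau)\ge n\min(\tau w_0,1)^2\,P(v\ge s/\tau+1). \tag{11}$$

Consider any subsequence of $n$, and any scales along it, for which the factor is $O(\log n)$. By (10), $1/\tau=O(\sqrt{\log n})$. Then (11) forces $(s/\tau)^2\ge(2-o(1))\log n$. By (10) again, the factor is at least $(2-o(1))(s_1/s)^2\log n$. Letting $s\downarrow\max(s_0,0)$ proves the lower bounds.

If $s_0>0$, take $\tau=s_0/\xi$. The slopes of $h(u/\tau)$ lie in $[\xi,\ s_1\xi/s_0]$, so

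$$(x-s_1\xi/s_0)_+\le\delta^m_\tau(x)\le(x-\xi)_+.$$

Lemma 1 with $S=0$ gives the matching upper bound.

**Part (2).** Let $\psi(u)=g_\tau(u)e^u$, which is log-concave. For Laplace noise, $g_\tau(u)\ell_x(u)\le\psi(u)$, with equality when $u\le x$. Note that any bounded rule has infinite factor.

If $\psi$ attains its supremum at some $u_1$, then $\delta^m_\tau(x)\le u_1$ for $x\ge u_1$, so the mode is bounded. Otherwise $\psi$ is strictly increasing where it is positive, so $\delta^m_\tau(x)\ge x_+$. The factor is then at least $nEv_+^2=n$.

If $s_1>\tau$, then $\delta^e_\tau(x)\le\int u\psi(u)\,du/D(0)<\infty$ for $x\ge0$, so the mean is bounded. Otherwise $\psi$ is nondecreasing. For $x\le0$ the conditional density is then proportional to $\psi(u)e^{-2u}$, which has mean at least $1/2$. By monotonicity $\delta^e_\tau\ge1/2$ everywhere, and the factor is at least $n/4$.

When $s_1=\infty$, both rules are bounded for every $\tau$.

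**Part (3).** The function $\varphi_\tau(u)=h(u/\tau)-h(0)$ is concave and vanishes at zero. Since $g$ is integrable, it is also increasing and unbounded. In particular, it is subadditive. We first find a scale for which zero maximizes the objective at $x=\xi$ but not at $x=\xi+1$.

For normal noise, zero is a maximizer exactly when

$$x\le t(\tau):=\inf_{u>0}\{u/2+\varphi_\tau(u)/u\}.$$

Concavity gives $t(\tau)\le t(\tau/a)\le at(\tau)$ for $a\ge1$, so $t$ is continuous. It tends to zero as $\tau\to\infty$. It tends to infinity as $\tau\to0$, because $t(\tau)\ge\min\{M,\ \varphi_\tau(2M)/(2M)\}$ for every $M>0$. Choose $\tau$ with $t(\tau)=\xi$.

For Laplace noise, choose $\tau$ with $\varphi_\tau(\xi)=\xi$. Then $\varphi_\tau(u)\ge\min(u,\xi)$, so zero is a maximizer at $\xi$. Since $\xi/\tau\to\infty$ and $h$ is not affine, $\varphi_\tau$ is not linear on $[0,\xi]$ for large $n$. Hence $\varphi_\tau(\xi+1)<\xi+1$, and zero is not a maximizer at $\xi+1$.

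In both cases there is $d>0$ with $\rho(\xi+1)-\rho(\xi+1-d)>\varphi_\tau(d)$. If $x-u\ge\xi+1$, convexity and subadditivity give

$$\rho(x-u)-\rho(x-u-d)>\varphi_\tau(d)\ge\varphi_\tau(u+d)-\varphi_\tau(u),$$

so $u$ is not a maximizer. Therefore $(x-\xi-1)_+\le\delta^m_\tau(x)\le x_+$, and $\delta^m_\tau(x)=0$ for $x\le\xi$. Lemma 1 bounds the factor by $(\xi+3)^2\sim L_n$, and (3) gives the reverse bound. ∎
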